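\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short consistency proof for greedy particle optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian posterior can be approximated by adding particles one at a time so as to reduce the maximum mean discrepancy (MMD). For their method MMD-FW, Futami, Cui, Sato and Sugiyama stated an exponential error bound in finite dimensions and an $O(N^{-1/2})$ bound in infinite dimensions, allowing errors in both the particle search and the weights. Their argument combines two Frank-Wolfe analyses with a spectral study of Gram matrices. We obtain both bounds in a few lines. The empirical weights of MMD-FW turn out to be exactly uniform, so one telescoping sum analyzes the published algorithm. For weights that do approximate the Bayesian quadrature weights, one Cauchy-Schwarz inequality gives both bounds with the original constants. One correction is necessary: we show that the exponential bound is false if its weight-error constant is given by the formula in the original appendix. For the published algorithm we supply a valid constant, which is asymptotically optimal up to a factor of two.
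\end{abstract}

\section{Introduction}
Bayesian prediction requires integrals $Z_{f,p}=\int f(x)p(x)dx$ against a posterior $p$, and these are rarely available in closed form. Particle methods replace them by sums $Z_{f,\hat p}=\sum_{i=1}^Nw_if(x_i)$. A finite sample bound then tells us how many particles are enough.

Futami et al.~\cite{futami} proposed MMD-FW, which finds each particle by an approximate Frank-Wolfe (FW) step and then reweights all particles by an empirical version of Bayesian quadrature (BQ). Their main result is a consistency theorem \cite[Theorem~2]{futami}. Its proof first analyzes FW with line search, once in finite and once in infinite dimensions. It then passes to exact BQ weights by comparison, and to inexact weights by diagonalizing successive Gram matrices.

We aim to reach the same bounds directly, without any of these stages. This paper makes three contributions.
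\begin{enumerate}
\item We observe that the empirical BQ weights all equal $1/n$. A two-line argument then gives the infinite dimensional bound for every value of its weight-error constant $\delta_{BQ}$, and the finite dimensional bound for an explicit $\delta_{BQ}>0$.
\item For exact BQ weights, and for all weights of relative accuracy $\delta_{BQ}$, we derive both bounds from a single inequality.
\item We show that the formula for $\delta_{BQ}$ in the appendix of \cite{futami} makes the finite dimensional bound false, and that the constant in the first item is essentially the best replacement.
\end{enumerate}

\section{Preliminary}
This section fixes notation and recalls the algorithm and the bounds to be proved. Let $k$ be a bounded measurable kernel on $X$, with reproducing kernel Hilbert space $\cH$.

\subsection{Maximum mean discrepancy}
Define $\mu_p\in\cH$ by $\ip{f}{\mu_p}=Z_{f,p}$ for $f\in\cH$. Let $\cM$ be the closed convex hull of $\{k(\cdot,x):x\in X\}$, and let $r>0$ be its diameter. We have $\mu_p\in\cM$, since otherwise a separating $f$ would satisfy $Z_{f,p}>\sup f$. Let $R\ge0$ be the radius of a closed ball centered at $\mu_p$ and contained in $\cM$. Then $2R\le r$, and $R=0$ is always allowed.

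For particles $x_i$ with weights $w_i^n$ at iteration $n$, write
\[
\mu_n=\sum_{i=1}^nw_i^nk(\cdot,x_i),\qquad v_n=\mu_n-\mu_p,\qquad e_n=\|v_n\|,\qquad u_n=k(\cdot,x_n)-\mu_p .
\]
Thus $\|u_n\|\le r$, and $e_n$ is the MMD.\footnote{This is the normalization in the appendix of \cite{futami}. The main text there divides it by $\sqrt2$, which only makes upper bounds on the MMD easier.} For $\|f\|\le1$,
\begin{equation}\label{eq:mmd}
|Z_{f,p}-Z_{f,\hat p}|=|\ip{f}{v_N}|\le e_N .
\end{equation}

\subsection{MMD-FW}
The algorithm starts from $\mu_1=k(\cdot,x_1)$; we allow any $x_1$. It obtains $x_{n+1}$ from a linear minimization oracle (LMO) of accuracy $\delta\in(0,1]$:
\begin{equation}\label{eq:lmo}
\ip{v_n}{u_{n+1}}\le\delta\inf_{g\in\cM}\ip{v_n}{g-\mu_p}.
\end{equation}
This is the assumption used in the proofs of \cite{futami}. Appendix~\ref{app:lmo} discusses its variants.

Let $K$ be the Gram matrix of $x_1,\dots,x_n$ and let $z_i=\mu_p(x_i)$. The exact BQ weights $K^{-1}z$ represent the orthogonal projection $\mu_n^*$ of $\mu_p$ onto the span of $k(\cdot,x_1),\dots,k(\cdot,x_n)$ \cite{huszar}. Since $z$ is unknown, the published algorithm \cite[Alg.~3]{futami} uses the \emph{empirical weights}
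\begin{equation}\label{eq:emp}
w^n=K^{-1}\hat z,\qquad \hat z_i=\frac1n\sum_{l=1}^nk(x_l,x_i).
\end{equation}
As in \cite{futami}, $K$ is assumed invertible whenever these weights are used.

\subsection{The consistency bounds}
We abbreviate $b=\delta_{BQ}$ and $q=\delta^2R^2/r^2\le1/4$. The consistency theorem consists of Eq.~\eqref{eq:mmd} and
\begin{align}
e_N&\le\sqrt2\,r\exp(-bqN/2)&&\text{if $\dim\cH<\infty$},\label{eq:fin}\\
e_N&\le\sqrt{\frac{4r^2(b\delta+1)}{\delta(Nb\delta+2)}}&&\text{if $\dim\cH=\infty$}.\label{eq:inf}
\end{align}
In finite dimensions it assumes that $\Delta_n:=\|\mu_p\|^2-\hat z^\top K^{-1}\hat z>0$ at each iteration. The statement describes $b$ as the error due to approximating the weights, and leaves its value to the appendix. There, with $\beta_i=\hat z_i/z_i$, it is set to $(\max_i\beta_i)^2$ in Eq.~\eqref{eq:inf}. In Eq.~\eqref{eq:fin} it is set to
\begin{equation}\label{eq:old}
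\beta_{n+1}^2\,\|\mu_p-\mu_n^*\|^2/\Delta_n ,
\end{equation}
which is treated as a positive constant although it depends on $n$.

\section{Proposed analysis}
We first examine the weights and then state the guarantee. All proofs are in the Appendix.

\subsection{Accuracy of the weights}
For $b\in(0,1]$, we call the weights \emph{$b$-accurate} if, at every iteration,
\begin{equation}\label{eq:acc}
\|\mu_{n+1}-\mu_{n+1}^*\|^2\le(1-b)\,\|\mu_n-\mu_{n+1}^*\|^2 .
\end{equation}
In words, the new weights are closer to the exact BQ solution than the old weights were. They may be negative and need not sum to one. Exact BQ weights have $b=1$. Multiplying the exact correction $\mu_{n+1}^*-\mu_n$ by a factor $\alpha\in(0,2)$ gives $b=\alpha(2-\alpha)$.

\subsection{Theoretical guarantee}
Our first statement expresses the left side of Eq.~\eqref{eq:acc} through the error in $z$, and identifies the empirical weights.

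\begin{thm}[Approximate step size]\label{thm:w}
For any estimate $\hat z$, the weights $K^{-1}\hat z$ satisfy $\|\mu_n-\mu_n^*\|^2=(\hat z-z)^\top K^{-1}(\hat z-z)$. For the estimate in Eq.~\eqref{eq:emp}, every weight equals $1/n$.
\end{thm}

The consistency theorem therefore has two subjects: the algorithm as published, and the approximate BQ method that it was meant to implement. We treat both. Neither needs the condition $\Delta_n>0$.

\begin{thm}[Consistency]\label{thm:main}
Suppose that the particles satisfy Eq.~\eqref{eq:lmo}.
\begin{enumerate}
\item[(a)] With the empirical weights, $e_N\le r/\sqrt N$. Consequently Eq.~\eqref{eq:inf} holds for every $b\ge0$. If $D=\dim\cH<\infty$, then Eq.~\eqref{eq:fin} holds whenever $bq\le\ln(2D)/D$.
\item[(b)] With $b$-accurate weights, in any dimension,
\[
e_N^2\le\min\left\{r^2(1-bq)^{N-1},\ \frac{4r^2}{4+b\delta^2(N-1)}\right\}.
\]
Consequently Eqs.~\eqref{eq:fin} and \eqref{eq:inf} both hold with this $b$.
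\end{enumerate}
\end{thm}

The last statement shows that the restriction on $b$ in part (a) is forced.

\begin{thm}[Sharpness]\label{thm:sharp}
For every $N\ge2$ there is a run with empirical weights, $D=N+1$, $r=2$, $R=1$ and $\delta=1/3$, such that $\Delta_n>0$ for all $n\le N$, the quantity \eqref{eq:old} is at least $1$ for all $n<N$, and $e_N\ge1/(2N)$.
\end{thm}

At $N=1000$ this run has $e_N\ge5\cdot10^{-4}$, whereas Eq.~\eqref{eq:fin} with any $b\ge1$ asserts $e_N<10^{-5}$. So Eq.~\eqref{eq:fin} is false with the value \eqref{eq:old}, even if that value is minimized over the iterations and capped at $1$. For general $N$, the run satisfies Eq.~\eqref{eq:fin} only if
\[
bq\le\frac{\ln(32N^2)}{N}=(2+o(1))\frac{\ln(2D)}{D}.
\]

\subsection{Discussion}
Theorem~\ref{thm:main} recovers the infinite dimensional claim of \cite{futami} with no change to the algorithm or to $\delta_{BQ}$. It recovers the finite dimensional claim with the same expression but a corrected $\delta_{BQ}$. We do not prove that claim with the value \eqref{eq:old}, because it is then false. The original argument treats $\Delta_n=\|\mu_p\|^2-\|\mu_n\|^2$ as the squared error $\|\mu_p-\mu_n\|^2$. These agree only when $v_n\perp\mu_n$, as happens for exact BQ weights. For those weights, Eqs.~\eqref{eq:old} and \eqref{eq:acc} both give $b=1$.

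The two parts of Theorem~\ref{thm:main} have different meanings. In part (a), the exponential form is possible only because invertibility of $K$ forces $N\le D$; the underlying decay is polynomial. In part (b) the error contracts at every step when $R>0$. Neither part asserts that a gradient search attains Eq.~\eqref{eq:lmo}. That is a hypothesis here, as it is in \cite{futami}.

\section{Related works}
The tools we use are classical. This section says where they come from and what our proof leaves out.

\subsection{Relation to kernel herding}
By Theorem~\ref{thm:w}, the published MMD-FW is kernel herding \cite{chen,bach} with an inexact search. We have not seen this pointed out before. The telescoping sum in part (a) is the one in the perceptron convergence proof \cite{novikoff}, and the $N^{-1/2}$ rate of herding is known \cite{skh,pronzato}. The simplification lies in noticing that this sum applies, so that no perturbation analysis of the weights is needed.

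\subsection{Relation to FW analyses}
The proof in \cite{futami} builds on Beck and Teboulle \cite{beck}, Bach et al.~\cite{bach} and Briol et al.~\cite{briol}. Testing the oracle against an interior ball, as we also do, goes back to Wolfe and to Gu\'elat and Marcotte \cite{guelat}. Recent treatments of the two FW rates are \cite{braun,richtarik}. Pe\~na et al.~\cite{pena} derive both kinds of rate for a von Neumann algorithm from one quadratic decrease formula, which is close in spirit to part (b).

These analyses keep the iterate in $\cM$, so they must choose a step and control its feasibility. Signed BQ weights can leave $\cM$, so a further argument is needed to apply them here. Our proof has no step size and no feasibility case. Both rates are lower bounds on the one ratio $(R+e_n)/(r+e_n)$.

\subsection{Relation to orthogonal greedy algorithms}
With exact BQ weights, the method is a one-sided version of the weak orthogonal greedy algorithm \cite{devore,temlyakov}. The analysis of that algorithm is the closest precedent for part (b), and for exact weights it is about as short. We take from it the use of Pythagoras' theorem and the summation of reciprocals. It tests the residual against the new atom, and relies on the residual being orthogonal to the current approximation, which fails for inexact weights. We test against the FW direction $\mu_n-k(\cdot,x_{n+1})$ instead. No orthogonality is then needed, and inexact weights cost only the factor $b$. Relative errors in greedy coefficients were studied by Gribonval and Nielsen \cite{gribonval}, and inexact projections in Banach spaces by Dereventsov and Temlyakov \cite{dereventsov}, among others.

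\subsection*{Other related work}
For exact BQ weights, faster rates are known under further assumptions. Khanna et al.~\cite{khanna} use restricted strong convexity, and Karvonen and Santin \cite{karvonen} use entropy numbers. We need neither.

\section{Conclusions}
The consistency bounds for MMD-FW follow from a telescoping sum for the published weights, and from one Cauchy-Schwarz inequality for accurate BQ weights. The finite dimensional bound needs a corrected constant. A remaining practical question is how to compute $b$-accurate weights from an unnormalized posterior, since averaging over the particles themselves returns uniform weights.

\appendix

\section{Proof of Theorem~\ref{thm:w}}
The coefficient vector of $\mu_n-\mu_n^*$ is $c=K^{-1}(\hat z-z)$, and its squared norm in $\cH$ is $c^\top Kc$. Eq.~\eqref{eq:emp} says that $\hat z=K\mathbf 1/n$, so $K^{-1}\hat z=\mathbf 1/n$. \qed

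\section{Proof of Theorem~\ref{thm:main}}
Taking $g=\mu_p-Rv_n/e_n$ in Eq.~\eqref{eq:lmo} gives
\begin{equation}\label{eq:obtuse}
\ip{v_n}{u_{n+1}}\le-\delta Re_n\le0 ,
\end{equation}
which also holds when $e_n=0$.

\paragraph{(a)} By Theorem~\ref{thm:w}, $nv_n=u_1+\dots+u_n$. Hence Eq.~\eqref{eq:obtuse} gives
\[
(n+1)^2e_{n+1}^2=\|nv_n+u_{n+1}\|^2\le n^2e_n^2+r^2 .
\]
Summing from $e_1\le r$ yields $e_N^2\le r^2/N$.

This implies Eq.~\eqref{eq:inf}, because $\delta(Nb\delta+2)\le4N(b\delta+1)$. In finite dimensions, invertibility of $K$ gives $N\le D$. Since $\ln(2n)/n$ is nonincreasing on the positive integers, $bqN\le\ln(2N)$. Thus $r^2/N\le2r^2\exp(-bqN)$, which is Eq.~\eqref{eq:fin}.

\paragraph{(b)} Let $V$ be the span of $k(\cdot,x_1),\dots,k(\cdot,x_{n+1})$. The projection of $v_n$ onto $V$ is $y=\mu_n-\mu_{n+1}^*$. The vector $v_n-u_{n+1}=\mu_n-k(\cdot,x_{n+1})$ lies in $V$ and has norm at most $r+e_n$. By Cauchy-Schwarz and Eq.~\eqref{eq:obtuse},
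\begin{equation}\label{eq:cs}
(r+e_n)\|y\|\ge\ip{v_n}{v_n-u_{n+1}}\ge\delta e_n(R+e_n).
\end{equation}
The vectors $v_n$ and $v_{n+1}$ have the same component orthogonal to $V$. So Pythagoras' theorem and Eq.~\eqref{eq:acc} give
\begin{equation}\label{eq:key}
e_n^2-e_{n+1}^2=\|y\|^2-\|\mu_{n+1}-\mu_{n+1}^*\|^2\ \ge\ b\|y\|^2\ \ge\ b\delta^2e_n^2\left(\frac{R+e_n}{r+e_n}\right)^2 .
\end{equation}
In particular $r\ge e_1\ge e_2\ge\cdots$, and we may assume $e_N>0$.

The ratio in Eq.~\eqref{eq:key} is at least $R/r$. Hence $e_N^2\le r^2(1-bq)^{N-1}$, which implies Eq.~\eqref{eq:fin} because $\exp(bq)\le\exp(1/4)<2$.

The ratio is also at least $e_{n+1}/(2r)$. Dividing Eq.~\eqref{eq:key} by $e_n^2e_{n+1}^2$ gives $e_{n+1}^{-2}-e_n^{-2}\ge b\delta^2/(4r^2)$. Summing,
\[
4r^2/e_N^2\ \ge\ 4+b\delta^2(N-1)\ \ge\ \delta(Nb\delta+2),
\]
which gives the second bound and Eq.~\eqref{eq:inf}. \qed

\section{Proof of Theorem~\ref{thm:sharp}}
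Let $a_0,\dots,a_N$ be an orthonormal basis of $\mathbb R^{N+1}$. Let $X$ be the closed unit ball centered at $a_0$, let $p$ be uniform on $X$, and let $k(x,x')=x^\top x'$. Then $\cH=\mathbb R^{N+1}$, $\cM=X$, $\mu_p=a_0$, $r=2$ and $R=1$. Every point of $X$ is a mode of $p$, so any $x_1$ agrees with the initialization in \cite{futami}.

Put $\epsilon=1/(8N)$ and $S_0=0$. For $1\le n\le N$ define
\[
s_n=\sqrt{n^2-\tfrac14-\epsilon},\qquad c_n=n-s_n,\qquad S_n=\tfrac12a_n-c_na_0,\qquad x_n=a_0+S_n-S_{n-1}.
\]
The numbers $c_n=(\frac14+\epsilon)/(n+s_n)$ decrease and lie in $(0,\frac15)$. Thus $\|x_n-a_0\|^2\le\frac12+\frac1{25}$, so $x_n\in X$. The partial sums $x_1+\dots+x_n=s_na_0+\frac12a_n$ are linearly independent, so every Gram matrix is invertible. By Theorem~\ref{thm:w}, $n\mu_n=s_na_0+\frac12a_n$ and $nv_n=S_n$. Therefore
\[
e_n\ge\frac1{2n},\qquad \Delta_n=1-\|\mu_n\|^2=\frac{\epsilon}{n^2}>0 .
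\]
Eq.~\eqref{eq:lmo} holds with $\delta=1/3$, because $\|S_n\|\le\frac34$ and
\[
\ip{S_n}{u_{n+1}}=-\tfrac14-c_n(c_n-c_{n+1})\le-\tfrac13\|S_n\|=\tfrac13\inf_{g\in\cM}\ip{S_n}{g-a_0}.
\]

It remains to bound the quantity \eqref{eq:old} for $1\le n<N$. Since $x_{n+1}=(s_{n+1}-s_n)a_0+\frac12(a_{n+1}-a_n)$,
\[
\beta_{n+1}=\frac{\ip{x_{n+1}}{\mu_{n+1}}}{\ip{x_{n+1}}{a_0}}\ge\frac{s_{n+1}}{n+1}\ge\frac45 .
\]
The vector $h=a_0-2\sum_{i=1}^ns_ia_i$ is orthogonal to $x_1,\dots,x_n$, with $\ip{h}{\mu_p}=1$ and $\|h\|^2\le5n^3$. Hence $\|\mu_p-\mu_n^*\|^2\ge1/(5n^3)$. The quantity \eqref{eq:old} is therefore at least $16/(125n\epsilon)\ge1$. \qed

\section{Variants of the assumptions}\label{app:lmo}
\paragraph{The ball.} If the weights sum to one, the point $\mu_p-Rv_n/e_n$ lies in the affine hull of $\cM$. The ball defining $R$ may then be taken within that hull, with no change to the proof.

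\paragraph{The oracle.} Part (b) uses the oracle only in the second inequality of Eq.~\eqref{eq:cs}. The same choice of $g$ derives that inequality from the weaker condition
\[
\ip{v_n}{k(\cdot,x_{n+1})-\mu_n}\le\delta\inf_{g\in\cM}\ip{v_n}{g-\mu_n},
\]
which asks for a fraction $\delta$ of the FW duality gap.

The main text of \cite{futami} writes the oracle without any centering, which corresponds to $v_n(x_{n+1})\le\delta\inf_xv_n(x)$. For $\delta=1$ all three forms agree. If exact BQ weights are used from $n=1$ on, then $e_1\le r$ and $\ip{v_n}{\mu_n}=0$. The uncentered form then equals the duality gap form, and part (b) covers it for every $\delta$.

For the empirical weights, the uncentered form does not even imply convergence. Take $p$ uniform on $X=[1,2]$, $k(x,x')=xx'+\frac1{10}\min(x,x')$, and any distinct particles in $[1,1.1]$. Then $-1.1\le v_n(x)\le-0.3$ for all $n$ and $x$. Every point satisfies the uncentered condition with $\delta=1/4$, yet $e_n\ge|v_n(1)|/\sqrt{k(1,1)}>1/4$. This is why we follow the proofs of \cite{futami} in using Eq.~\eqref{eq:lmo}.

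\end{document}
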